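# A Sharp Threshold for Quickshift++

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickshift++ has two parameters, a number of neighbors $k$ and a fluctuation level $\beta$. We show that it has a phase transition at
$$k=\frac{\log n}{\log\frac1{1-\beta}-\beta},$$
for every uniformly continuous density and in every dimension $d\ge2$. Suppose that $k$ is $\theta$ times this value. If $\theta<1$, the output shatters: almost every sample lies in a cluster of size $n^{\theta+o(1)}$. If $\theta>1$, the algorithm recovers cluster-cores and the interiors of their attraction regions, but for an explicit parameter $\beta_*<\beta$. Correcting this bias gives consistency when $k$ is any positive multiple of $\log n$. We also answer the open question of whether the nearest denser sample is usually among the $k$ nearest neighbors.

## 1. Introduction

Quickshift++ (Jiang et al., 2018) is a density-based clustering procedure with two stages. It first looks for *cluster-cores*, the connected regions on which the $k$-NN density estimate stays within a factor $1-\beta$ of a local peak. It then moves every other sample to its nearest denser sample, repeatedly, until a core is reached. The role of $\beta$ is to prevent small fluctuations of the density from splitting a cluster.

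Sampling noise also creates fluctuations, and they grow as $k$ decreases. So the basic question about the method is which pairs $(k,\beta)$ prevent over-segmentation. The guarantees of Jiang et al. are stated for $k\gg n^{4/(4+d)}$. They rest on uniform consistency of the density estimate, which requires at least $k\gg\log n$. Their simulations use $k=20$.

We answer the question exactly. When $k$ is proportional to $\log n$, the outcome is decided by
$$\theta=\lim_{n\to\infty}\frac{k}{\log n}\Big(\log\frac1{1-\beta}-\beta\Big).$$
For $\theta<1$, a typical sample ends in a cluster of only $n^{\theta+o(1)}$ points. For $\theta>1$, the cluster structure is recovered. The threshold depends on neither the density nor the dimension. For the three values of $\beta$ used by Jiang et al., it is as follows (logarithms are natural).

| $\beta$ | 0.3 | 0.7 | 0.9 |
|---|---|---|---|
| critical $k$ | $17.6\log n$ | $1.98\log n$ | $0.71\log n$ |

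Above the threshold, the algorithm does not estimate the cores it was asked for. Noise raises every peak by the same factor, and the estimates converge to the cores of a smaller parameter $\beta_*$. The transition occurs exactly when $\beta_*$ reaches zero. Since $\beta_*$ is explicit, the bias can be removed without knowing the density.

The threshold cannot be found by showing that there are no spurious cores. Just above it, the first stage still returns polynomially many of them. The algorithm succeeds because almost all hill-climbing paths miss them. Our main tool is a bound on the number of paths through a sample: if its estimated density is an upward deviation of probability $n^{-s}$, then at most $n^{s+o(1)}$ paths visit it.

## 2. Related Works and Contributions

Quick Shift is due to Vedaldi and Soatto (2008), and the same rule underlies density peaks clustering (Rodriguez and Laio, 2014). It has been analyzed by Jiang (2017) and Verdinelli and Wasserman (2018). Arias-Castro and Qiao (2022) and Zhang and Chen (2026) prove consistency for other hill-climbing rules. The first stage of Quickshift++ adapts the MCores algorithm of Jiang and Kpotufe (2017). It is related to the pruning of nearest neighbor cluster trees (Kpotufe and von Luxburg, 2011; Chaudhuri et al., 2014) and to persistence-based clustering (Chazal et al., 2013).

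The closest results are Theorems 1 and 2 of Jiang et al. (2018). Like the results on pruning, they give sufficient conditions by controlling the estimation error uniformly. We work where the uniform error does not vanish. We find the exact threshold, describe the output on both sides of it, and need no differentiability.

Several ingredients are classical. The largest value of the $k$-NN estimate for $k\asymp\log n$ obeys a law of the type found by Erdős and Rényi (1970); see Penrose (2003, Chapter 6). Block arguments and local modifications are standard in percolation (Burton and Keane, 1989; Grimmett, 1999). Section 3.4 uses the cone argument of Stone (1977). The idea that a climbing path cannot cross a valley comes from Jiang et al. (2018). The new steps are the bounds on climbing paths in Section 4.2 and their use to control which cores the paths reach.

## 3. Algorithm

### 3.1 Basic Definitions

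Let $X_{[n]}$ consist of $n$ independent samples from a density $f$ on $\mathbb R^d$. Balls are closed, and $v_d$ is the volume of the unit ball.

**Definition 1.** Let $r_k(x)$ be the smallest $r$ for which $B(x,r)$ contains $k$ samples. The *height* of $x$ is
$$f_k(x):=\frac{k}{n\,v_d\,r_k(x)^d}.$$

### 3.2 Cluster-Cores

**Definition 2.** A set $M$ is a *$\beta$-cluster-core* of $f$ if it is a connected component of $\{f\ge(1-\beta)\max_M f\}$.

**Definition 3.** The graph $G(t)$ has as vertices the samples of height at least $t$. Two vertices $x,x'$ are adjacent if $|x-x'|\le\min\{r_k(x),r_k(x')\}$. For a sample $x$, let $A(x)$ be its component in $G((1-\beta)f_k(x))$.

MCores visits the samples in decreasing order of height. It stores $A(x)$ whenever this set is disjoint from all sets stored so far. We call the stored sets *cores*, and keep the term cluster-core for Definition 2.

**Lemma 1.** *The cores are exactly the sets $A(x)$ in which $x$ has maximal height.*

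*Proof.* If $A(x)$ contains a sample $y$ visited earlier, then it contains $A(y)$, which meets a stored set. Conversely, if $A(x)$ meets a previously stored set $A(y)$, then it contains $y$. So $A(x)$ is stored at the visit of $x$ exactly when $x$ is its first visited element. Samples of $A(x)$ with the same height as $x$ define the same set. ∎

We call such an $x$ a *top* of the core, and $t=(1-\beta)f_k(x)$ its *level*. A core of level $t$ is a component of $G(t)$ whose largest height is $t/(1-\beta)$.

### 3.3 Quickshift++

The *climb* from a sample $x$ is the sequence $x_0=x,x_1,\dots$ in which $x_{j+1}$ is the nearest sample strictly higher than $x_j$. It continues as long as a higher sample exists. Quickshift++ assigns $x$ to the first core that its climb visits. The samples assigned to a core form its *cluster*.

### 3.4 Implementation

Jiang et al. (2018, Section 3.4) observe that $x_{j+1}$ is usually one of the $k$ nearest neighbors of $x_j$, and leave open whether this can be proved. It holds for every point set in general position. Let $\kappa_d$ be the kissing number of $\mathbb R^d$.

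**Proposition 1.** *Suppose that $2\le k\le n$ and that all pairwise distances are distinct.*

*(a) At most $\kappa_d\,n/(k-1)$ samples $x$ have no higher sample in $B(x,r_k(x))$.*

*(b) Let each sample outside the cores scan the others in order of distance until it finds a higher one. The total number scanned is at most $nk+O_d\big(n\log\frac n{1-\beta}\big)$.*

*Proof.* (a) Let $S$ be the set of these samples. Two samples have equal height only if their distance is their common value of $r_k$. Hence distinct $x,x'\in S$ satisfy $|x-x'|\ge\max\{r_k(x),r_k(x')\}$. If a third sample $y$ lies in both of their balls, the angle $xyx'$ is at least $60^\circ$. So each $y$ lies in at most $\kappa_d$ balls $B(x,r_k(x))$ with $x\in S\setminus\{y\}$. Double counting gives $(k-1)|S|\le\kappa_d n$.

(b) Samples outside $S$ scan at most $k$ others. Let $x\in S$ lie outside the cores, and let $\Delta(x)$ be the length of its first step. By Lemma 1, $A(x)$ contains a higher sample. Thus
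$$r_k(x)<\Delta(x)\le L\,r_k(x),\qquad L:=n/(1-\beta).$$
Fix a sample $y$, and cover space by $O_d(1)$ cones at $y$ of angular diameter less than $60^\circ$. Among the samples of $S$ in one cone that scan $y$, let $x$ be farthest from $y$. Any other such sample $x'$ has $|x-x'|<|x-y|\le\Delta(x)$, so it is not higher than $x$. Apart from at most one tie, this gives
$$\Delta(x)>\Delta(x')>r_k(x')>r_k(x)\ge\Delta(x)/L.$$
Those $x'$ with $\Delta(x')\in[D,2D)$ lie in $B(y,2D)$, and any two of different heights are at least $D$ apart. There are therefore $O_d(1)$ of them. So $y$ is scanned by $O_d(\log L)$ samples of $S$. ∎

## 4. Theoretical Analysis

The following two assumptions are in force from now on.

**Assumption 1.** The dimension $d\ge2$ is fixed, $\Omega:=\{f>0\}$ is open, and $f$ is continuous on $\Omega$.

**Assumption 2.** The parameter $\beta\in(0,1)$ is fixed, and $k/\log n\to c\in(0,\infty)$.

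Let $I(u):=u-1-\log u$, and let $u_*\in(0,1)$ solve $c\,I(u_*)=1$. Define
$$\theta:=c\,I(1-\beta),\qquad \beta_*:=1-\frac{1-\beta}{u_*}.$$
Then $\beta_*<\beta$, and $\theta>1$ if and only if $\beta_*>0$.

We exclude cluster-cores that have a saddle or a plateau exactly at their boundary level.

**Definition 4.** A cluster-core $M$, a component of $\{f\ge\lambda\}$, is *regular* if it is a compact subset of $\Omega$ and $M^\circ:=M\cap\{f>\lambda\}$ is connected and dense in $M$.

Next we define the region that should be assigned to $M$. Local maxima need not be strict.

**Definition 5.** A continuous path $\gamma$ in $\Omega$ is a *$\rho$-ascent* if $\log f(\gamma(t))\ge\log f(\gamma(s))-\rho$ whenever $s\le t$. The *interior attraction region* $\mathcal A(M)$ consists of the points $x\in\Omega$ for which there are $\rho>0$ and a compact $K\subset\Omega$ such that:

- every $\rho$-ascent from $x$ stays in $K$;
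- every local maximum of $f$ in $K$ belongs to $M$.

Under the assumptions of Jiang et al. (2018), $\mathcal A(M)$ contains each of their $(R,\rho)$-interiors. Indeed, from such a point an ascent with small enough tolerance stays a positive distance from the boundary of the gradient-flow basin, and all local maxima inside the basin lie in $M$.

We write *whp* for "with probability tending to one". The phrase *all but $o(n)$* means that the number of exceptions, divided by $n$, tends to zero in probability.

**Theorem 1 (Recovery).** *Suppose that $\theta>1$, and let $M$ be a regular $\beta_*$-cluster-core. Whp there is a core $\widehat M$ such that:*

*(a) the Hausdorff distance between $\widehat M$ and $M$ tends to zero in probability;*

*(b) Quickshift++ assigns all but $o(n)$ samples of $\mathcal A(M)$ to $\widehat M$.*

**Theorem 2 (Shattering).** *Suppose that $\theta<1$ and that $f$ is uniformly continuous on $\mathbb R^d$. For every $\epsilon>0$, all but $o(n)$ samples lie in clusters of size between $n^{\theta-\epsilon}$ and $n^{\theta+\epsilon}$.*

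The exceptional samples in Theorem 1 cannot be avoided.

**Theorem 3 (Spurious cores).** *Let $K\subset\Omega$ be a closed ball. There are $\theta_1>1$ and $a>0$, depending on $f$, $K$ and $\beta$, such that for $1<\theta<\theta_1$, whp at least $n^a$ cores lie in $K$.*

We record two consequences.

**Corollary 1.** *Suppose that $f$ is uniformly continuous and that $\Omega$ has finitely many components, each with exactly one local maximum. Match the components to distinct clusters in the best way. The fraction of misclustered samples tends in probability to $0$ if $\theta>1$, and to $1$ if $\theta<1$.*

*Proof.* Within one component, each nonempty set $\{f>\lambda\}$ with $\lambda>0$ is connected and has closure $\{f\ge\lambda\}$, since otherwise there would be a second local maximum. So for $\theta>1$ its cluster-core $M$ is regular, $\mathcal A(M)$ is the whole component, and Theorem 1 applies. For $\theta<1$, Theorem 2 shows that the largest cluster has size $o(n)$. ∎

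**Corollary 2.** *Let $\beta_0\in(0,1)$ and $c>0$ be arbitrary, and run Quickshift++ with $\beta=1-(1-\beta_0)u_*$. Then the conclusions of Theorem 1 hold for every regular $\beta_0$-cluster-core.*

*Proof.* This choice gives $\beta_*=\beta_0>0$. ∎

**Remark 1.** Corollary 2 applies even below the connectivity threshold of the $k$-NN graph. For uniform points in a square, that graph is whp disconnected when $k\le0.3043\log n$ (Balister et al., 2005).

**Remark 2.** Suppose the data lie in a $d$-dimensional subspace of $\mathbb R^D$ and the heights are computed with exponent $D$. This is the same as replacing $1-\beta$ by $(1-\beta)^{d/D}$. For large $D/d$, the critical $k$ is therefore about $2(D/d)^2\log n/\log^2(1-\beta)$.

### 4.1 Heights

Throughout, $K$ is a compact subset of $\Omega$. Constants may depend on $f,K,c,\beta$, and error terms are uniform on $K$. Since $K$ is arbitrary, we apply each lemma to slightly larger compact sets without comment.

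We compute probabilities for a Poisson process of intensity $nf$. Suppose an event depends only on the samples in a compact subset of $\Omega$. That subset has mass $p<1$, so the probability of the event for $n$ independent samples is at most
$$\frac{\max_j\mathbb P(\mathrm{Poi}(n(1-p))=j)}{\mathbb P(\mathrm{Poi}(n)=n)}=O(1)$$
times its Poisson probability. Every event that we estimate in the Poisson model has this form, so the conclusions transfer.

We use two standard facts (Last and Penrose, 2017, Chapters 4 and 20). The *Mecke formula* computes the expectation of a sum over tuples of distinct samples by adding the tuple to the process and integrating each entry against $nf$. We write $\mathbb P_y$ for the law with $y$ added. The *Harris inequality* says that increasing events are positively correlated. All upper bounds below remain valid when a bounded number of points is added.

Set
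$$h:=(k/n)^{1/d},\qquad g(t):=h\,(v_dt)^{-1/d},\qquad \ell(s):=n^{(s-1)/d}.$$
Then $f_k(x)\ge t$ exactly when $B(x,g(t))$ contains at least $k$ samples, and edges of $G(t)$ have length at most $g(t)$. A ball of radius $\ell(s)$ holds about $n^s$ samples. Define also
$$U(x):=\frac{f(x)}{f_k(x)},\qquad \psi(u):=c\,I(\min\{u,1\}),\qquad \sigma(x):=\min\{\psi(U(x)),2\}.$$
We call $\sigma(x)$ the *rarity* of $x$. Note that $\psi(u_*)=1$ and $\psi(1-\beta)=\theta$.

The number of samples in $B(x,g(f(x)/u))$ is Poisson with mean $ku(1+o(1))$. For $u\le1$, it is at least $k$ with probability $e^{-kI(u)+o(k)}$. For $u\ge1$, it is at most $k$ with probability $e^{-kI(u)+o(k)}$. Since $r_k$ is 1-Lipschitz and $I$ diverges at $0$ and at $\infty$, a union bound over a net gives constants $c_0,C_0$ such that, with probability $1-O(n^{-10})$,
$$c_0h\le r_k\le H:=C_0h\quad\text{on }K.\tag{1}$$
We take $C_0$ large enough that $g(f(x)/2)\le H$ on $K$. Then, for $u\le2$, the event $\{U(x)\le u\}$ is increasing and depends only on the samples in $B(x,H)$. By (1), a small ball of radius $r\ge h$ centered in $K$ contains $O(nr^d)$ samples.

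Uniformly for $u$ in compact subsets of $(0,1]$,
$$\mathbb P\big(U(z)\le u\text{ for some point }z\in B(x,H)\big)\le n^{-\psi(u)+o(1)},\tag{2}$$
$$\mathbb P\big(U(y)\le u\text{ for some sample }y\in B(x,H)\big)\ge n^{-\psi(u)-o(1)}.\tag{3}$$
For (2), use a net of mesh $h/\log n$. For (3), put $r=g(f(x)/u)$ and ask for at least $k$ samples in $B(x,(1-2\xi)r)$. Given this, whp one of them lies in $B(x,\xi r)$, and that sample has $r_k\le(1-\xi)r$. Now let $\xi\to0$. Summing (2) over a fine grid of rarities gives
$$\mathbb E\,\max_{z\in B(x,H)}n^{\sigma(z)}=n^{o(1)}.\tag{4}$$

**Lemma 2.** *For every $\epsilon>0$, whp:*

*(a) $U\ge u_*-\epsilon$ on $K$;*

*(b) for all $z\in K$ and all $u$ with $\psi(u)\le1-2\epsilon$, the ball $B(z,\ell(\psi(u)+\epsilon))$ contains a sample of height greater than $f(z)/u$.*

*Proof.* Part (a) follows from (2) and a union bound over $O(n)$ balls.

For (b) we may assume $u\le1$. From a fixed finite grid, choose $u'<u$ with $u-u'$ bounded below and $\psi(u')\le\psi(u)+\epsilon/2$. The given ball contains at least $n^{\psi(u')+\epsilon/2-o(1)}$ disjoint balls of radius $2H$. By (3) and independence, it contains a sample with $U\le u'$, except with probability $\exp(-n^{\epsilon/2-o(1)})$. By continuity of $f$, that sample is higher than $f(z)/u$. A union bound over the grid and a polynomial-size net of centers completes the proof. ∎

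### 4.2 Climbs

The next lemma says that a climb cannot travel far without gaining rarity.

**Lemma 3.** *For every $\epsilon>0$, whp the following holds for all samples $x\in K$ and all $u\le1$ with $\psi(u)\le1-2\epsilon$. The climb from $x$ reaches a sample of height greater than $f(x)/u$. Up to and including the first such sample, it stays in $B(x,\ell(\psi(u)+\epsilon))$.*

*Proof.* Let $\xi=\epsilon/(4d+4)$. By (1), heights near $K$ lie in a fixed compact interval of $(0,\infty)$. Divide it into $O(n^{3\xi})$ *bands* of length $n^{-3\xi}$. For a point $y$ and a band $J$ with left endpoint $t$, put
$$s_{y,J}:=\psi(f(y)/t),\qquad \ell_{y,J}:=\ell(s_{y,J}+\xi).$$
We consider only pairs with $s_{y,J}\le1-\epsilon$, so that $h\ll\ell_{y,J}\ll1$.

Under $\mathbb P_y$, the variable $n\int_{B(y,r_k(y))}f$ has the $\mathrm{Gamma}(k-1)$ density on $(0,n)$. The event $f_k(y)\in J$ confines it to an interval of length $O(kn^{-3\xi})$ located at $k(f(y)/t+o(1))$. Stirling's formula gives
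$$\mathbb P_y(f_k(y)\in J)\le n^{-s_{y,J}-3\xi+o(1)}.$$

Call samples $y_1,\dots,y_m$ a *chain* if their heights lie in one band $J$, their mutual distances are at least $\ell_{y_1,J}$, and they all lie within $2m\ell_{y_1,J}$ of $y_1$. The events $f_k(y_i)\in J$ depend on disjoint balls. By the Mecke formula, the expected number of chains near $K$ is at most
$$O(n^{1+3\xi})\,\big(n^{-2\xi+o(1)}\big)^{m-1}.$$
Fix $m$ so large that this tends to zero. Whp there is then no chain.

Follow the climb while its height is at most $f(x)/u$. Suppose it enters a band $J$ at a sample $y\in B(x,\ell(\psi(u)+\epsilon))$. Then $s_{y,J}\le\psi(u)+o(1)$. Write $\ell=\ell_{y,J}$. Each sample of band $J$ within $2m\ell$ of $y$ has rarity $s_{y,J}+o(1)$. By Lemma 2(b), applied with $\xi/2$, its next step exists and has length at most $\ell$.

If the climb reached distance $(2m-2)\ell$ from $y$ while still in $J$, its first samples at distances at least $0,2\ell,\dots,(2m-2)\ell$ would form a chain. So it leaves $J$ without leaving $B(y,2m\ell)$.

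Each band is entered at most once. By induction over the bands, the total displacement is at most
$$O(n^{3\xi})\,\ell(\psi(u)+\xi+o(1))=\ell\big(\psi(u)+(3d+1)\xi+o(1)\big)\le\ell(\psi(u)+\epsilon).\qquad∎$$

Reading Lemma 3 backwards bounds the number of climbs through a sample.

**Lemma 4.** *(a) For every $\epsilon>0$, whp each sample $y\in K$ is visited by at most $n^{\sigma(y)+\epsilon}$ climbs.*

*(b) Let $\mathcal P$ be a property of a sample $y$ that depends only on the samples within distance $o(1)$ of $y$. Suppose that, for some $a>0$ and all large $n$,*
$$\mathbb P_y(y\text{ has }\mathcal P,\ \sigma(y)\ge s)\le n^{-s-a}\qquad(y\in K,\ 0\le s\le2).$$
*Then only $o(n)$ climbs visit a sample of $K$ that has $\mathcal P$.*

*Proof.* (a) Let $\xi=\epsilon/4$. The bound is trivial unless $\sigma(y)\le1-4\xi$. Put $r=\ell(\sigma(y)+2\xi)$. It suffices to show that every climb through $y$ starts in $B(y,r)$.

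Choose $u<1$ with $\psi(u)=\sigma(y)+\xi/2$. For large $n$, we have $\ell(\psi(u)+\xi)<r/2$, and $f(z)/u>f_k(y)$ for all $z\in B(y,3r)$. Suppose a climb reaches $y$ from outside $B(y,r)$, and let $x$ be its last sample outside this ball before $y$.

If $|x-y|\le3r$, Lemma 3 keeps the climb from $x$ within $r/2$ of $x$ until it is higher than $y$. It therefore cannot visit $y$.

If $|x-y|>3r$, let $z$ be the point of the segment $[y,x]$ at distance $2r$ from $y$. Lemma 2(b) gives a sample within $r/2$ of $z$ that is higher than $y$, and hence higher than $x$. It is closer to $x$ than any point of $B(y,r)$. So the step from $x$ cannot land in $B(y,r)$. Both cases are contradictory.

(b) By the Mecke formula, the sum of $n^{\sigma(y)}$ over samples of $K$ with $\mathcal P$ has expectation at most $n^{1-a+o(1)}$. Apply Markov's inequality and part (a) with $\epsilon=a/2$. ∎

### 4.3 Connectivity

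Fix a small $\eta>0$, and then $\delta>0$ much smaller than $\eta$ and $c_0$. Tile space by cubes of side $\delta h$. A cube is *poor* if it holds fewer than $1-\eta$ times its expected number of samples. A sample is *clear* if no poor cube lies within $h\log n$ of it.

**Lemma 5.** *There are constants $a,C_1>0$, depending also on $\eta$ and $\delta$, such that whp the following hold for all $t>0$.*

*(a) Every sample of $K$ with rarity at least $1-a$ is clear. Only $o(n)$ climbs visit a sample of $K$ that is not clear. Clear samples of $K$ satisfy $f_k\ge(1-2\eta)f$.*

*(b) Two clear samples are connected in $G(t)$ if they are joined by a continuous path in $K$ on which $(1-3\eta)f\ge t$.*

*(c) A component of $G(t)$ that contains $y\in K$ and leaves $B(y,h\log^2n)$ has a clear sample in that ball.*

*(d) If $y\in K$ is a vertex of $G(t)$ and $t\ge(1+\eta)f(y)$, then its component lies in $B(y,C_1h)$.*

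*Part (d) holds with probability $1-O(n^{-10})$, also after a point is added.*

*Proof.* (a) By Chernoff's bound, a cube near $K$ is poor with probability at most $n^{-3a}$, for some $a\in(0,1)$. Failing to be clear is a decreasing event, while $\{\sigma(y)\ge s\}$ is increasing. The Harris inequality and (2) give
$$\mathbb P_y(y\text{ is not clear},\ \sigma(y)\ge s)\le n^{-s-2a}.$$
The first claim follows by taking $s=1-a$, and the second by Lemma 4(b).

If no poor cube meets $B(x,H)$, the cubes inside $B(x,g((1-2\eta)f(x)))$ hold at least
$$\frac{(1-\eta)(1-O(\delta)-o(1))}{1-2\eta}\,k\ge k$$
samples. Hence $f_k(x)\ge(1-2\eta)f(x)$.

For the other parts we use a union bound. Consider events indexed by a grid of mesh of order $h$ near $K$. Suppose each has polynomially small probability and depends only on the samples within $O(h)$ of its grid point. Then, with probability $1-O(n^{-10})$, only a bounded number of them occur in any ball of radius $h\log^3n$. Indeed, a large collection of such events contains many independent ones, and there are only $n^{1+o(1)}$ collections of any fixed size that fit in such a ball. In particular, this applies to poor cubes.

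(b) Call a cube *bad* if it is within $H$ of a poor cube. Any other cube contains a sample, and all its samples have height at least $(1-2\eta)f$. By (1), vertices of $G(t)$ in equal or touching cubes are adjacent.

Let $m$ bound the number of bad cubes in a ball of radius $h\log^2n$. Group the cubes into blocks with $m+1$ cubes per side. Call a cube *free* if none of its $d$ coordinates equals the corresponding coordinate of a bad cube in its own block or in a touching block. Every block has a free cube, and the cube of a clear sample is free.

Join two free cubes in equal or touching blocks by changing one coordinate at a time. Since $d\ge2$, each cube on this route shares a coordinate with one of the two ends. Its block is equal to or touches both of theirs, so it is not bad. Applying this along the blocks met by the given path produces a connection in $G(t)$.

(c) Along a path in the component that leaves the ball, the distance from $y$ changes by at most $H$ per step. The distances of samples that are not clear lie in $O(1)$ intervals of length $3h\log n$. So the path contains a clear sample inside the ball.

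(d) Cover a neighborhood of $K$ by balls of radius $H$ centered on a grid of mesh of order $h$. Mark those that contain a point with $U\le1/(1+\eta/2)$. By (2) and the union bound above, only $O(1)$ marked balls lie within $h\log^2n$ of $y$. They contain all vertices of $G(t)$ in that range, and edges have length at most $H$. So the component of $y$ has diameter $O(h)$. ∎

### 4.4 Proof of Theorem 1

Let $p=\max_Mf$ and $\lambda=(1-\beta_*)p=(1-\beta)p/u_*$. Since $\theta>1$, we have $\lambda<p$.

**Step 1: the core.** The set $M$ is a compact component of $\{f\ge\lambda\}$. It therefore has arbitrarily small open neighborhoods $W$, with compact closure in $\Omega$, such that $f<\lambda$ on $\partial W$. Take $W$ small enough that $f<(p+\lambda)/2$ on $\overline W\setminus M$.

Let $\hat x$ be a highest sample in $\overline W$. By Lemma 2, in probability,
$$f_k(\hat x)\to p/u_*,\qquad f(\hat x)\to p,\qquad \sigma(\hat x)\to1.$$
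So whp $\hat x$ is clear and is a highest sample of $M$. In particular, its choice does not depend on $W$. Put $\widehat M=A(\hat x)$. This is a component of $G(\hat\lambda)$, where $\hat\lambda=(1-\beta)f_k(\hat x)\to\lambda$.

If $\widehat M$ left $W$, it would have a vertex within $H$ of $\partial W$. For small $\eta$, Lemma 5(d) would confine $\widehat M$ to within $C_1h$ of that vertex, which is impossible because $\hat x\in M$. Thus $\widehat M\subset W$, and $\widehat M$ is a core by Lemma 1.

Since $M^\circ$ is open and connected, any compact subset of it lies, together with $M\cap\{f\ge(p+\lambda)/2\}$, in a path-connected compact subset of $M^\circ$. On that set $f$ is bounded away from $\lambda$. Lemma 5(b) now shows that, for $\eta$ small enough, whp
$$\widehat M\text{ contains every clear sample of a given compact subset of }M^\circ.\tag{5}$$
By Lemmas 2(b) and 5(a), each point of $M$ is within $o(1)$ of a clear sample. Since $M^\circ$ is dense in $M$ and $W$ is arbitrarily small, this proves (a).

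**Step 2: climbs reach $M^\circ$.** Tolerances add when ascents are concatenated. So each point of $\mathcal A(M)$ is the center of a ball $B$ whose points all satisfy Definition 5 with the same $\rho$ and $K$. Countably many such balls cover $\mathcal A(M)$, and it suffices to treat one.

Choose $\kappa>0$ with
$$11\kappa\le\rho,\qquad (1-\beta)e^{6\kappa}<u_*.$$
Choose $R>0$ so that balls of radius $2R$ centered in $K$ lie in $\Omega$, and $\log f$ varies by at most $\kappa/3$ on each of them.

By regularity, the compact set $K\setminus M^\circ$ contains no local maximum. So it has an open neighborhood $V$, and there is $\tau>0$, such that every $z\in V$ is within $R$ of a point where $f>(1+\tau)f(z)$. The set $M':=K\setminus V$ is a compact subset of $M^\circ$. Take $\eta$ small compared with $\kappa$, and small enough that (5) applies to a compact neighborhood of $M'$.

Call a sample *accessible* if it is the end of a $10\kappa$-ascent from $B$. We claim that whp the climb from every accessible sample reaches $M'$, and that its polygonal path up to that point is a $\kappa$-ascent.

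Take $\epsilon$ small in terms of $\tau$ and $\kappa$. A sample $y\in K\cap V$ has height at most $f(y)/(u_*-\epsilon)$. By Lemma 2(b), a sample within $2R$ of $y$ has height greater than $(1+\tau)f(y)/(u_*+\epsilon)$. So the step from $y$ exists and has length at most $2R$.

If $y'\in K$ comes after $y\in K$ on a climb, Lemma 3 shows that either $|y'-y|=o(1)$ or $f_k(y')>f(y)/(u_*+\epsilon)$. In the second case, Lemma 2(a) gives
$$f(y')\ge\frac{u_*-\epsilon}{u_*+\epsilon}\,f(y).$$
In both cases $\log f(y')\ge\log f(y)-\kappa/3$.

Consequently, as long as the previous samples lie in $K\setminus M'$, the next step exists and the extended polygon is a $\kappa$-ascent. It remains in $K$ because $11\kappa\le\rho$. The climb is finite, so it must reach $M'$. This proves the claim.

**Step 3: no other core intervenes.** First observe the following.

> $(\ast)$ If a clear accessible sample $y$ lies in a core $A$ of level $t\le e^{-2\kappa}f(y)$, then $A=\widehat M$.

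To see this, follow the polygon from $y$ to $M'$, and extend it by a segment of length $o(1)$ to a clear sample. That sample belongs to $\widehat M$ by (5). On the whole path $(1-3\eta)f\ge t$, so it also belongs to $A$ by Lemma 5(b). Distinct cores are disjoint, which proves $(\ast)$.

By Lemma 5(a), for all but $o(n)$ samples $x\in B$, the climb up to $M'$ visits only clear samples. Its sample in $M'$ then belongs to $\widehat M$. Let $y$ be a sample on this part of the climb that lies in a core $A$ of level $t$. We must show that $A=\widehat M$. By $(\ast)$, we may assume $t>e^{-2\kappa}f(y)$.

Follow a path in $A$ from $y$ to a top. Stop at the first vertex $y'$ with $|\log f(y')-\log f(y)|\ge4\kappa$. Together with the climb from $x$, the path so far is a $(9\kappa+o(1))$-ascent. By induction it stays in $K$ and has edges of length at most $H$. The vertex $y'$ must exist, since otherwise the top would lie in $K$ and satisfy $U\le(1-\beta)e^{6\kappa}<u_*$, contrary to Lemma 2(a).

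The distance $|y-y'|$ is bounded below, so Lemma 5(d) gives
$$t<(1+\eta)\min\{f(y),f(y')\}.$$
Since $t>e^{-2\kappa}f(y)$, this excludes $f(y')\le e^{-4\kappa}f(y)$. Hence $f(y')\ge e^{4\kappa}f(y)\ge e^{3\kappa}t$. By Lemma 5(c), $A$ has a clear sample within $o(1)$ of $y'$. That sample is accessible, and $(\ast)$ gives $A=\widehat M$. ∎

### 4.5 Proof of Theorem 2

Now $u_*<1-\beta$. Fix small $\epsilon,t_0>0$, and put
$$t_1:=(1-\beta)t_0,\qquad K:=\{f\ge t_1u_*/2\}.$$
Uniform continuity makes $K$ compact. For $x\notin K$, the ball $B(x,g(t_1))$ has mass at most $(u_*/2+o(1))k/n$. Since $\psi(u_*/2)>1$, the binomial Chernoff bound and a union bound show that whp every sample of height at least $t_1$ lies in $K$. The parameter $\eta$ is chosen small after $\epsilon$ and $K$.

Choose $u_1<1-\beta$ with $\psi(u_1)=\theta+\epsilon$, and choose $u_2$ with $u_1/(1-\beta)<u_2<1$. Call a sample $y$ *sealed* if $U(z)>u_2$ whenever $3H\le|z-y|\le10H$. This event is independent of $\sigma(y)$, and by (2) it fails with polynomially small probability. So Lemma 4(b) applies to the property of not being sealed.

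Call a sample $x$ *ordinary* if $f(x)\ge2t_0$ and every sample of $K$ on its climb is clear and sealed. The number of samples that are not ordinary is at most
$$n\int_{\{f<2t_0\}}f+o(n).\tag{6}$$
An ordinary sample has height at least $t_0$. So its climb and its core lie in $K$.

**Step 1: the lower bound.** If a core of level $t$ contains a clear sample $y\in K$, then
$$t\ge(1-4\eta)f(y).\tag{7}$$
Indeed, by Lemmas 2(b) and 5(a), there is a clear sample within $o(1)$ of $y$ with height greater than $f(y)/(1-\beta)$. If (7) failed, Lemma 5(b) would place it in the core, although it is higher than $t/(1-\beta)$.

The core of an ordinary sample contains a clear sample. By Lemma 5(c), it contains one within $h\log^2n$ of its top. By (7), the top then has
$$U\le\frac{1-\beta}{1-4\eta}+o(1),$$
and so has rarity at least $\theta-\epsilon$. By (2) and Markov's inequality, whp at most $n^{1-\theta+2\epsilon}$ samples of $K$ are this rare. Hence clusters of size less than $n^{\theta-3\epsilon}$ contain at most $n^{1-\epsilon}$ ordinary samples in total.

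**Step 2: climbs are stopped early.** By Lemma 3, the climb from an ordinary sample $x$ reaches a sample $y$ with $U(y)\le u_1$ without leaving $B(x,\ell(\theta+2\epsilon))$. As $y$ is sealed, all heights in the annulus $3H\le|z-y|\le10H$ are less than $(1-\beta)f_k(y)$.

The climb now stays in $B(y,3H)$ until it reaches a highest sample $y'$ of that ball. This is because a higher sample inside the ball is within $6H$, while one outside is more than $7H$ away. The set $A(y')$ cannot cross the annulus, so it is a core by Lemma 1. Therefore
$$\text{every ordinary sample enters its core within distance }2\ell(\theta+2\epsilon).\tag{8}$$

This bounds the clusters of cores of small diameter. A core whose level is close to the surrounding density might, however, extend far. The next step shows that it cannot collect many climbs, because it would then be likely to contain a sample that is too high.

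**Step 3: extended cores.** Let $K'\subset\Omega$ be a compact neighborhood of $K$, and work under $\mathbb P_y$ for $y\in K$. Consider pairs $(w,R)$ such that:

- $w\in\delta h\mathbb Z^d$ is within $h$ of $K$, and $|w-y|>C_1h+12H$;
- $R\in\delta h\mathbb Z\cap[8H,10H]$.

Put $g_w:=g((1-5\eta)f(w))$ and $D:=B(w,R-g_w)$. Let $E_{w,R}$ be the event that both of the following hold.

1. For some $t\ge(1-5\eta)f(w)$, the component of $y$ in the subgraph of $G(t)$ induced on $K'\setminus B(w,R)$ meets $B(w,R+\delta h)$ and has no height above $t/(1-\beta)$.
2. No cube that meets $B(w,12H)$ and is disjoint from $D$ is poor.

For samples outside $B(w,R)$, both membership in such a $G(t)$ and the heights of its members are determined by the samples outside $D$. So $E_{w,R}$ and $\sigma(y)$ depend only on the samples outside $D$. The variable $\sigma_w:=\max_{B(w,H)}\sigma$ depends only on those inside $D$. Define
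$$Z(y):=\sum_{w,R}\mathbf 1(E_{w,R})\,n^{\sigma_w}.$$
We claim that, for $\eta$ small enough,
$$\mathbb E_y\big[n^{\sigma(y)}Z(y)\big]\le n^{\theta+\epsilon}.\tag{9}$$

Let $T_{w,R}$ be the event that every cube inside $D$ holds at least $1+\sqrt\eta$ times its expected number of samples, and that some sample in $B(w,H)$ has $U\le(1-\beta)/(1+2\eta)$. This event depends only on the samples in $D$. That ball has expected count $O(k)$ and contains a bounded number of cubes. Poisson tail estimates, (3) and the Harris inequality give
$$\mathbb P(T_{w,R})\ge n^{-\theta-O(\eta)},\tag{10}$$
with an implied constant independent of $\eta$ and $\delta$.

Suppose that $E_{w,R}\cap T_{w,R}$ occurs, and let $|z-w|\le R-c_0h/2$. The ball $B(z,g((1+2\eta)f(w)))$ has radius $g_w(1-O(\eta))$, so it penetrates $D$ to depth at least $c_0h/4$. At least a fraction $q>0$ of its volume therefore lies in $D$, where $q$ is independent of $\eta$ and $\delta$. Counting cubes, this ball contains at least
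$$\frac{k}{1+2\eta}\big(1-\eta+q\sqrt\eta-O(\delta)-o(1)\big)\ge k$$
samples. Thus
$$f_k\ge(1+2\eta)f(w)\quad\text{on }B(w,R-c_0h/2).$$
Moreover, every point of $B(w,R-c_0h/2)$ is within $O(\delta h)$ of a sample of that ball.

Suppose also that (1) and Lemma 5(d) hold. If a path from $y$ in any $G(t)$ reaches $B(w,R+\delta h)$, then Lemma 5(d) gives $t\le(1+\eta+o(1))f(w)$. All samples of $B(w,R-c_0h/2)$ are then vertices of $G(t)$, and vertices within $c_0h$ of each other are adjacent. Using the high sample supplied by $T_{w,R}$, we obtain the following.

> $(\dagger)$ Every path from $y$ in any $G(t)$ that reaches $B(w,R+\delta h)$ can be continued inside this ball to a sample of height greater than $t/(1-\beta)$.

Now suppose that $E\cap T$ occurs for two pairs $(w,R)$ and $(w',R')$ with $|w-w'|>22H$. Label them so that their levels in condition 1 satisfy $t\ge t'$. Take a path in $G(t)$ from $y$ to $B(w,R+\delta h)$ with vertices in $K'\setminus B(w,R)$. There are two cases.

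- If the path visits $B(w',R')$, continue it there by $(\dagger)$. This contradicts condition 1 for $(w,R)$.
- Otherwise, continue it near $w$ by $(\dagger)$. The result is a path in $G(t')$ that avoids $B(w',R')$ and reaches a height above $t'/(1-\beta)$. This contradicts condition 1 for $(w',R')$.

So $E\cap T$ occurs for only $O(1)$ pairs, except on an event of probability $O(n^{-10})$. There are $O(n)$ pairs in all, and $n^{\sigma(y)}\le n^2$. By independence and (4),
$$\sum_{w,R}\mathbb E_y\big[n^{\sigma(y)}\mathbf 1(E_{w,R})\big]\,\mathbb P(T_{w,R})\le O(1)\,\mathbb E_y\,n^{\sigma(y)}+O(n^{-7})=n^{o(1)}.$$
Combining this with (10), and using independence and (4) for $\sigma_w$, proves (9).

**Step 4: the upper bound.** By (9), the Mecke formula and Markov's inequality, whp
$$\sum_{y\in X_{[n]}\cap K}n^{\sigma(y)}Z(y)\le n^{1+\theta+2\epsilon}.$$
By Lemma 4(a), at most $n^{1-\epsilon}$ climbs visit a sample $y\in K$ with $Z(y)>n^{\theta+4\epsilon}$. So all but $o(n)$ ordinary samples enter their core $A$ at a sample $y$ with $Z(y)\le n^{\theta+4\epsilon}$. We count the ordinary members of such a cluster by their entry points $z\in A$, all of which are clear.

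By (8), entry points with $|z-y|\le C_1h+13H$ account for $O(n^{\theta+2\epsilon})$ members.

For any other entry point $z$, let $w$ be a nearest point of $\delta h\mathbb Z^d$. Follow a path in $A$ from $y$ to $z$, and let $z'$ be its first vertex in $B(w,10H)$. Then $|z'-w|>9H$. Let $R$ be the largest multiple of $\delta h$ strictly below $|z'-w|$. By (7) and the clearness of $z$, the event $E_{w,R}$ occurs. Also $\sigma(z)\le\sigma_w$, and by (1) each $w$ arises from at most $k$ samples $z$. By Lemma 4(a), these entry points account for at most $k\,n^\epsilon Z(y)$ members.

The cluster thus has at most $n^{\theta+6\epsilon}$ ordinary members. Its size is at most twice this, unless ordinary samples are a minority in it. Clusters of the latter kind have total size at most twice the quantity in (6). Since $t_0$ and $\epsilon$ are arbitrarily small, the theorem follows. ∎

### 4.6 Proof of Theorem 3

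We surround a peak by a shallow moat. The cost of the moat is quadratic in its depth, while the saving on the peak is linear.

Assume $1<\theta<2$, so that the constants below are uniform in $c$. For a ball $B(w,8H)\subset K$, consider two independent events.

1. Some sample in $B(w,H)$ has $U\le(1-\beta)(1+\eta)$.
2. Every cube meeting $\{4H\le|z-w|\le7H\}$ holds at most $1-3\eta$ times its expected number of samples.

By (3) and Taylor expansion, the first has probability at least $n^{-\theta+c\beta\eta-O(\eta^2)}$. The second has probability at least $n^{-O(\eta^2)}$.

Suppose both occur. Counting cubes gives $f_k(z)<f(z)/(1+2\eta)$ on the annulus $5H\le|z-w|\le6H$. A highest sample $y$ of $B(w,5H)$ satisfies
$$(1-\beta)f_k(y)\ge\frac{(1-o(1))f(w)}{1+\eta}.$$
So $A(y)$ cannot cross the annulus, and it is a core by Lemma 1.

Fix $\eta$ so small that both events occur with probability at least $n^{-\theta+3a}$, for some $a\in(0,1)$. The set $K$ contains $n^{1-o(1)}$ disjoint balls $B(w,8H)$, and these give independent trials. If $\theta<\theta_1:=1+a$, then whp at least $n^a$ of them succeed. ∎

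## 5. Conclusion

Quickshift++ has an explicit phase transition at $k\big(\log\frac1{1-\beta}-\beta\big)=\log n$. Below it, noise peaks capture almost all climbing paths, and the typical cluster size follows an exact power law. Above it, the paths avoid the remaining spurious cores, and the effect of $k$ is to replace $\beta$ by $\beta_*$. This gives a distribution-free rule for adjusting one parameter to the other.

The results are asymptotic in fixed dimension, and we make no claim about finite-sample constants. We have not treated the critical case $\theta=1$, the case $d=1$, or the assignment of samples outside the interior attraction regions.
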